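\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Tequ}{T_{\mathrm{equ}}}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\title{Price of Anarchy of Greedy Multi-Stage Scheduling\\ on Restricted Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-stage machine scheduling game, every job passes through the same $k$ stages and joins the queue of a least-loaded machine in each. Chen and Huang showed that if the machines of a stage are identical, the makespan is less than three times the optimum for any number of stages, which is within a constant of the single-stage bound. They asked whether other machine types behave in the same way.

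We show that restricted machines do not. Suppose that each job may use only a given subset of the at most $m$ machines of a stage, and that this subset may change from stage to stage. We prove that the price of anarchy under greedy choices is $\Theta(\min\{m,k+\log m\})$, and that its supremum over $k$ is exactly $m+1$. Thus $m$ stages raise it from logarithmic to linear in $m$. We also find the leading constant as $m\to\infty$, whenever $k/m$ tends to zero or to infinity. For $k=o(m)$ the price of anarchy is asymptotic to an explicit function, which is about $\log_2 m+1.704k$ for $k\le 0.928\ln m$ and approaches $k$ when $k\gg\log m$. For $k\ge2$, even the best initial order of the jobs does not improve the order of magnitude or the supremum.
\end{abstract}

\section{Introduction}

Many production and computing systems are pipelines with no central planner. A job that reaches a stage looks at the queues and takes the one that will serve it first. This rule needs no knowledge of later stages, but the schedule it produces can be longer than a planned one. The worst ratio between the two makespans measures the cost of this lack of coordination.

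Chen and Huang~\cite{CH} studied this ratio for pipelines whose stages have different speeds but consist of identical machines. With at most $m$ machines per stage, they placed it between $2-\frac1m$ and $3-\frac1m$. Since one stage already gives $2-\frac1m$, the length of the pipeline hardly matters. Their paper closes by asking whether this is also true for other machine types.

In practice the machines of a stage are often equally fast but not interchangeable. A query can run only on a server that stores its data, and a part can be cut only on a machine that holds the right tool. The restrictions in one stage may have nothing to do with those in the next. This is the model of \emph{restricted machines}, one of the four types listed in~\cite{CH}. We determine how the cost of greedy choices depends on the length of such a pipeline. As in~\cite{CH}, we call the worst ratio the price of anarchy, although greedy choices need not form a Nash equilibrium.

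\subsection{Related Work}

The price of anarchy of scheduling was introduced by Koutsoupias and Papadimitriou~\cite{KP}. In one stage, greedy choice is list scheduling, whose ratio on identical machines is $2-\frac1m$ by Graham~\cite{G}. On restricted machines, Azar, Naor and Rom~\cite{ANR} showed that its ratio is $\log_2m+O(1)$ and that no deterministic online rule does better by more than an additive constant. We use two single-stage constructions from that line of work. One is the halving instance of~\cite{ANR}. The other is the family of nested sets used for randomized lower bounds in~\cite{KVV,ANR}.

For several stages, the closest result is that of Chen and Huang~\cite{CH}. Schmand, Sch\"urenberg and Strehler~\cite{SSS} study a similar chain of parallel links with unit packets and transit times. They prove a bound of $2$ for equilibria in which every packet reaches every node as early as it can. In both papers every job may use every machine.

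If each job has one eligible machine per stage and all execution times are one, our model becomes packet routing along fixed paths. Leighton, Maggs and Rao~\cite{LMR} proved that edge-simple paths with at most $c$ packets per edge and at most $d$ edges per path can be scheduled in $O(c+d)$ steps. They also showed that any deterministic rule that ignores the remaining paths of the packets can need $\Omega(cd/\log c)$ steps. We borrow their idea of fixing each part of a path after seeing the schedule on the earlier parts. Their network has size exponential in $d$, so its ratio is at most logarithmic in its size, and one restricted stage already gives that much. Cidon, Kutten, Mansour and Peleg~\cite{CKMP} bound greedy packet schedules on several classes of routes by the number of packets plus the route length. Theorem~\ref{thm:upper-m} is a weighted bound of that kind. We know of no earlier analysis of greedy choices on several stages of restricted machines. Table~\ref{tab:previous} compares the results.

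\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Machine type & Number of stages & Price of anarchy under greedy choices\\ \hline\hline
Identical & $1$ & $2-\frac1m$ \cite{G}\\ \hline
Identical in each stage & any & between $2-\frac1m$ and $3-\frac1m$ \cite{CH}\\ \hline
Restricted & $1$ & $\log_2m+O(1)$ \cite{ANR}\\ \hline
Restricted in each stage & $k$ & $\Theta(\min\{m,k+\log m\})$ (Theorem~\ref{thm:main})\\ \hline
Restricted in each stage & any & $m+1$ (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\caption{Earlier results and ours, with at most $m$ machines per stage.}
\label{tab:previous}
\end{table}

\subsection{Our Contributions}

We prove that the price of anarchy on restricted machines is $\Theta(\min\{m,k+\log m\})$. As $m$ grows, it therefore stays within a constant factor of the single-stage value if and only if $k=O(\log m)$. The lower bound $\Omega(\min\{k,m\})$ holds even for unit jobs, unit speeds and one eligible machine per job and stage.

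We also find the leading constant. Let $I(x)=x-1-\ln x$ and $x^*=1/(1-\ln2)\approx3.259$, and define
\begin{equation}\label{eq:F}
F(k,m)=\begin{cases}
\log_2m+k\log_2x^* & \text{if } kI(x^*)\le\ln m,\\
kx, \text{ where } x>1 \text{ solves } kI(x)=\ln m, & \text{otherwise.}
\end{cases}
\end{equation}
Here $\log_2x^*\approx1.704$ and $1/I(x^*)\approx0.928$. As $m\to\infty$, the price of anarchy is $(1+o(1))F(k,m)$ if $k=o(m)$, and $(1+o(1))m$ if $k/m\to\infty$. For $k=\Theta(m)$ we determine it only up to a constant factor.

The formula has a simple explanation. Take the optimal makespan as the unit of time. We build stages that delay small jobs as if each job drew an independent exponential variable of mean one in every stage. The makespan is then roughly the value that a sum of $k$ such variables exceeds with probability $1/m$, which gives the second line of~\eqref{eq:F}. Far out in this tail, it pays to spend one stage on large jobs, which gain a unit of delay for every halving of the number of machines. This gives the first line. An exponential potential shows that no instance does better.

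Finally, for $k\ge2$ the bound $\Omega(\min\{m,k+\log m\})$ holds on a single instance for all initial orders and all ways of breaking ties. The same is true of the bound $m+1-\varepsilon$ when the number of stages is unrestricted.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} studies one stage and then proves the lower and upper bounds for many stages. Section~\ref{sec:conclusion} lists open problems, and Appendix~\ref{app:order} treats the initial order.

\section{Preliminaries}\label{sec:prelim}

There are $n$ jobs with sizes $p_j>0$, and each passes through the stages in order. Stage $i$ has $m_i$ machines of speed $s_i$. Job $j$ has a nonempty set $E^i_j$ of \emph{eligible} machines in stage $i$, and it needs uninterrupted time $t^i_j=p_j/s_i$ on one of them. We write $r^i_j$, $S^i_j$ and $c^i_j$ for its release, start and completion times in that stage. Thus $r^1_j=0$ and $r^{i+1}_j=c^i_j$. When every machine is eligible for every job, this is the model of~\cite{CH}.

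The \emph{load} of a machine is the completion time of the last job assigned to it so far, or zero if there is none. In a \emph{greedy schedule}, the jobs choose machines in order of release, and each takes an eligible machine of least load. Machines serve their jobs first-come-first-served, without unnecessary idle time. In the first stage the jobs choose in a given \emph{initial order}.

Let $\Tequ$ be the makespan of a greedy schedule, and let $\Topt$ be the least makespan of any schedule that respects eligibility. For $k\ge1$ and $m\ge2$, we define $\PoA(k,m)$ as the supremum of $\Tequ/\Topt$ over instances with at most $k$ stages and at most $m$ machines per stage, over initial orders, and over ways of breaking ties. Requiring exactly $k$ stages gives the same value, since we can append arbitrarily fast stages.

Our upper bounds hold for any tie-breaking. In the lower bounds of Section~\ref{sec:main}, jobs released together choose in the initial order, and ties between machines go to the lowest index. The greedy schedule up to stage $i$ does not depend on later stages, so we may define the sets $E^{i+1}_j$ after seeing it.

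Put $W=\sum_jp_j$, $p_{\max}=\max_jp_j$ and $s^*=\min_is_i$. The largest job and the slowest stage give
\begin{equation}\label{eq:opt}
\Topt\ge\sum_i\frac{p_{\max}}{s_i},\qquad \Topt\ge\frac{W}{ms^*}.
\end{equation}
To bound $\Topt$ from above we use a standard fact about scheduling many small jobs (compare~\cite{BG}).

\begin{lemma}\label{lem:rounds}
Suppose that each job is assigned to a machine in each of $k$ stages with at most $m$ machines, that each machine receives at most $C$ jobs, and that all execution times are at most $t$. Then there is a schedule of length $t\,(C+O(\sqrt C))$, where the hidden constant depends only on $k$ and $m$.
\end{lemma}

\begin{proof}
The jobs follow at most $m^k$ different routes. Divide the jobs of each route as evenly as possible among $N=\lceil\sqrt C\rceil$ rounds. Each round has at most $C/N+m^k$ jobs on any machine. Use time slots of length $t(C/N+m^k)$, and process stage $i$ of round $u$ in slot $u+i-1$. This takes $N+k-1$ slots.
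\end{proof}

For the asymptotic bounds, let $x=x(k,m)$ be the largest number in $(1,x^*]$ with $kI(x)\le\ln m$, and let $\theta^*=1-1/x\in(0,\ln2]$. Either $\theta^*=\ln2$ or $kI(x)=\ln m$. In both cases, substitution in~\eqref{eq:F} gives
\begin{equation}\label{eq:F2}
F(k,m)=kx+\frac{\ln m-kI(x)}{\ln2}=\frac{\ln m+k\ln x}{\theta^*}\ge\log_2m.
\end{equation}
We write $H_b=1+\frac12+\dots+\frac1b$ and $z^+=\max\{z,0\}$.

\section{Price of Anarchy of Multi-Stage Greedy Scheduling on Restricted Machines}\label{sec:main}

We begin with three lemmas about a single stage, and omit the stage index where we can. The first two create delays, and the third limits them. The first is the instance of~\cite{ANR}, stopped early.

\begin{lemma}\label{lem:halving}
Let $h\ge0$ and $a\ge1$ be integers, and let the first stage have $2^ha$ machines of speed $1$. There is a sequence of $(2^h-1)a$ unit jobs after which the greedy schedule has load $h$ on machines $1,\dots,a$, although these jobs can be assigned to distinct eligible machines among $a+1,\dots,2^ha$.
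\end{lemma}

\begin{proof}
For $u=1,\dots,h$, round $u$ has $2^{h-u}a$ jobs, eligible on machines $1,\dots,2^{h-u+1}a$. By induction, these machines all have load $u-1$ when the round begins, and the greedy jobs take the lower half of them. The other assignment puts round $u$ on the upper half.
\end{proof}

Taking $a=1$ and adding a unit job that can use only machine $1$, we obtain
\begin{equation}\label{eq:log}
\PoA(k,m)\ge\lfloor\log_2m\rfloor+1.
\end{equation}

A \emph{batch} consists of $bC$ jobs and $b$ machines that no other job uses. In the order in which they choose, the jobs are divided into $b$ \emph{groups} of $C$ jobs. Group $u$ is eligible on machines $u,\dots,b$ of the batch. Assigning group $u$ to machine $u$ would give every machine $C$ jobs. Greedy choices do much worse, whatever the release times are.

\begin{lemma}\label{lem:batch}
Suppose that all jobs of a batch are released at time $t$ or later and have execution time at least $1/C$. Under any tie-breaking, every job of group $u$ starts no earlier than
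\[
t+d_u-\frac bC,\qquad\text{where } d_u=H_b-H_{b-u+1}.
\]
\end{lemma}

\begin{proof}
A job starts at the maximum of its release time and the least load in its eligible set. Along the order of choice, release times and loads do not decrease, and eligible sets do not grow. Hence start times do not decrease.

Let $\sigma_v$ be the start time of the first job of group $v$. For $v<b$, all jobs of group $v$ start in $[\sigma_v,\sigma_{v+1}]$, and some machine receives at least $C/(b-v+1)$ of them. Therefore
\[
\sigma_{v+1}-\sigma_v\ge\frac1{b-v+1}-\frac1C.
\]
Sum over $v<u$ and use $\sigma_1\ge t$.
\end{proof}

For the third lemma, scale the speeds so that $\Topt=1$, and put $\tau_i=p_{\max}/s_i$. Then $\sum_i\tau_i\le1$ by~\eqref{eq:opt}. Fix $0<\theta<\ln2$ and define
\[
\Phi_0=W,\qquad \Phi_i=\sum_jp_je^{\theta c^i_j},\qquad g(\tau)=\frac{e^{\theta\tau}-1}{\tau},\qquad g(0)=\theta.
\]
The power series of $g$ has positive coefficients, so $g$ is increasing and convex on $[0,1]$. Also $g(1)=e^\theta-1<1$.

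\begin{lemma}\label{lem:potential}
Every greedy schedule satisfies
\[
\Phi_i\le\frac{e^{\theta\tau_i}}{1-g(\tau_i)}\,\Phi_{i-1}.
\]
\end{lemma}

\begin{proof}
Suppose that job $j$ waits in stage $i$, that is, $S_j>r_j$. When it chose, each of its eligible machines had load at least $S_j$, caused by jobs released by time $r_j$. So all these machines are busy throughout $[r_j,S_j)$. One of them is the machine that $j$ uses in a fixed optimal schedule. That schedule puts total size at most $s_i$ on any machine of the stage. If $B(t)$ is the number of busy machines of the stage at time $t$, it follows that
\[
\sum_{j:\ r_j\le t<S_j}p_j\le s_iB(t).
\]
Multiply by $\theta e^{\theta t}$ and integrate over $t$. With $\Psi=\sum_jp_je^{\theta S_j}$, this gives
\[
\Psi-\Phi_{i-1}\le\sum_js_i\bigl(e^{\theta c_j}-e^{\theta S_j}\bigr)=\sum_jp_je^{\theta S_j}g(t_j)\le g(\tau_i)\Psi.
\]
Thus $\Psi\le\Phi_{i-1}/(1-g(\tau_i))$. Finally, $\Phi_i\le e^{\theta\tau_i}\Psi$.
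\end{proof}

We now turn to lower bounds for many stages. The first leaves the jobs no choice at all. A \emph{block stage} has $m$ machines and $mC$ jobs. In order of release, the jobs are divided into $m$ blocks of $C$ jobs, and block $\beta$ is eligible only on machine $\beta$. Jobs in such a stage must wait unless their releases are already spread over a long time.

\begin{lemma}\label{lem:blocks}
Let $mC$ jobs pass through $k$ consecutive block stages in which all execution times are at least $1$. If the last job leaves them at time $ymC$, then
\[
k\left(\bigl(1-\tfrac1C-y\bigr)^+\right)^2\le2my.
\]
In particular, $y\ge1-\frac1C-\sqrt{2m/k}$.
\end{lemma}

\begin{proof}
Fix a stage, and let $\Delta_\beta$ be the time between the first and last releases in block $\beta$. The blocks are consecutive in release order, so $\sum_\beta\Delta_\beta\le ymC$. A job that has $q$ predecessors on machine $\beta$ starts at least $q$ time units after the first release of its block. The total waiting time of the block is therefore at least
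\[
\sum_{q=0}^{C-1}(q-\Delta_\beta)^+\ge\tfrac12\left((C-1-\Delta_\beta)^+\right)^2.
\]
The right side is convex and nonincreasing in $\Delta_\beta$. Hence the total waiting time in the stage is at least $\frac12mC^2((1-\frac1C-y)^+)^2$. On the other hand, each of the $mC$ jobs waits at most $ymC$ in all stages together. This proves the inequality. The last claim is trivial for $y>1$, and otherwise follows from $2my\le2m$.
\end{proof}

\begin{theorem}\label{thm:lower-blocks}
For all $k\ge1$ and $m\ge2$,
\[
\PoA(k,m)\ge\max\left\{\frac{\min\{k,m\}}4,\ m\Bigl(1-\sqrt{2m/k}\Bigr)\right\}.
\]
This holds even for unit jobs, unit speeds and one eligible machine per job and stage.
\end{theorem}

\begin{proof}
Use $mC$ unit jobs and $k$ block stages of speed $1$, and let $C\to\infty$. By Lemma~\ref{lem:rounds}, $\Topt\le(1+o(1))C$, so the ratio is at least $(1-o(1))my$. Lemma~\ref{lem:blocks} gives the second bound directly. For the first, suppose that $y<\frac14$ and $C\ge24$. Then $(1-\frac1C-y)^2\ge\frac12$, so the same lemma gives $my\ge k/4$.
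\end{proof}

Lemma~\ref{lem:blocks} does not use the first-come-first-served rule. So the bound of Theorem~\ref{thm:lower-blocks} applies to every deterministic scheduler whose decisions in a stage do not depend on the eligible sets of later stages.

To get the right constant we use batches instead of blocks. Let $M$ be a multiple of $b$. A \emph{batch stage} has $M$ machines and $MC$ jobs, each with execution time $1/C$. In the order in which they choose, the jobs are divided into $M/b$ batches of $bC$ consecutive jobs, and each batch has its own $b$ machines. By Lemma~\ref{lem:rounds}, any fixed number of batch stages can be scheduled in time $1+o(1)$ as $C\to\infty$.

Let $X_1,X_2,\dots$ be independent and uniform on $\{d_1,\dots,d_b\}$. Their mean is
\[
\frac1b\sum_{v=1}^b(H_b-H_v)=\frac1b\sum_{w=2}^b\frac{w-1}{w}=1-\frac{H_b}b.
\]
The next lemma shows that the completion times of the greedy schedule dominate a random walk with these steps, up to a small error.

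\begin{lemma}\label{lem:walk}
Let $MC$ jobs, released at time $t_0$ or later, pass through $\ell$ consecutive batch stages. If
\[
\Pr[X_1+\dots+X_\ell\ge z]>\frac{\ell b}M,
\]
then some job leaves them at time $t_0+z-\ell b/C$ or later.
\end{lemma}

\begin{proof}
Let $G_i(z)$ be the fraction of jobs that leave the $i$th of these stages at time $t_0+z-ib/C$ or later. For $i=0$ we use the initial release times, so $G_0(z)=1$ for $z\le0$.

Fix $i\ge1$ and $u$. The jobs counted by $G_{i-1}(z-d_u)$ form a final segment of the order of choice in stage $i$. This segment contains at least $\frac MbG_{i-1}(z-d_u)-1$ whole batches. By Lemma~\ref{lem:batch}, group $u$ of each such batch is counted by $G_i(z)$. A group holds a fraction $1/M$ of the jobs, and different values of $u$ give different groups. Hence
\[
G_i(z)\ge\frac1b\sum_{u=1}^bG_{i-1}(z-d_u)-\frac bM.
\]
By induction, $G_\ell(z)\ge\Pr[X_1+\dots+X_\ell\ge z]-\ell b/M>0$.
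\end{proof}

For large $b$ the steps are close to exponential variables. We estimate the tail of their sum by the usual change of measure.

\begin{lemma}\label{lem:tail}
If $1\le x\le4$, $\ell\ge0$ and $b\ge2(4\ell)^4$, then
\[
\Pr\bigl[X_1+\dots+X_\ell\ge\ell x-8\sqrt\ell\,\bigr]\ge\tfrac12e^{-\ell I(x)-6\sqrt\ell}.
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Write $X_i=H_b-H_{\lceil bU_i\rceil}$ with independent $U_i$ uniform on $(0,1]$. Then
\[
X_i\ge\ln\frac{b+1}{\lceil bU_i\rceil+1}\ge-\ln\Bigl(U_i+\frac2b\Bigr)=:Z_i,
\]
and $Z_i$ has density $e^{-z}$ on $[0,\ln(b/2)]$. Let $R$ be the set of points $z\in[0,\ln(b/2)]^\ell$ with $|\sum_iz_i-\ell x|\le2x\sqrt\ell$.

Let $Y_1,\dots,Y_\ell$ be independent exponential variables of mean $x$. By Chebyshev's inequality and a union bound,
\[
\Pr[Y\in R]\ge1-\tfrac14-\ell(2/b)^{1/x}\ge\tfrac12.
\]
On $R$, the density of $Z$ divided by the density of $Y$ is
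\[
x^\ell e^{-(1-1/x)\sum_iz_i}\ge x^\ell e^{-(x-1)(\ell+2\sqrt\ell)}\ge e^{-\ell I(x)-6\sqrt\ell}.
\]
So $\Pr[Z\in R]\ge\frac12e^{-\ell I(x)-6\sqrt\ell}$, and $Z\in R$ implies $\sum_iX_i\ge\ell x-8\sqrt\ell$.
\end{proof}

\begin{theorem}\label{thm:lower-sharp}
If $m\to\infty$ and $k=o(m)$, then $\PoA(k,m)\ge(1-o(1))F(k,m)$.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that one of the following cases holds throughout. Write $x=x(k,m)$ and $F=F(k,m)$.

\medskip\noindent\textbf{Case I:} $k>(\ln m)^{3/2}$.

Here $I(x)\le(\ln m)/k\to0$, so $x\to1$ and $F=(1+o(1))k$. Fix $b$, put $M=b\lfloor m/b\rfloor$, and use $k$ batch stages. We have $kb/M\to0$. By the weak law of large numbers, the hypothesis of Lemma~\ref{lem:walk} holds for large $m$ with $z=k(1-2H_b/b)$. For each such $m$, letting $C\to\infty$ gives $\PoA(k,m)\ge k(1-2H_b/b)$. Since $b$ is arbitrary, the claim follows.

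\medskip\noindent\textbf{Case II:} $k\le(\ln m)^{3/2}$.

Fix an integer $q\ge2$ and put $\varepsilon=1/q$. Define
\begin{gather*}
\ell=\lfloor(1-\varepsilon)k\rfloor,\qquad h=\left\lfloor(1-\varepsilon)\frac{\ln m-kI(x)}{\ln2}\right\rfloor,\\
b=2(4k)^4,\qquad M=b\left\lceil2ke^{\ell I(x)+6\sqrt\ell}\right\rceil,\qquad a=Mq^2k.
\end{gather*}
Then $\ell<k$, and
\[
\ln(2^ha)\le(1-\varepsilon)\ln m+O(\sqrt k+\log q).
\]
So $2^ha\le m$ for large $m$.

The instance has $\ell+1$ stages. The first has $2^ha$ machines of speed $1$. The initial order begins with the unit jobs of Lemma~\ref{lem:halving}, which we call large. They are followed by $MC$ small jobs of size $qk/C$, eligible on machines $1,\dots,a$. Here $C$ is a multiple of $q^2k$. Each later stage has speed $qk$. It consists of a batch stage for the small jobs, whose execution time is $1/C$ as required, and a private machine for each large job. This takes $M+(2^h-1)a\le m$ machines.

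We first bound the optimum. The large jobs can pass the first stage in time $1$ without using machines $1,\dots,a$, and they pass the other stages in time $\ell/(qk)\le\varepsilon$. The small jobs have total size $Mqk=\varepsilon a$, and they can be divided equally among machines $1,\dots,a$. So they can pass the first stage in time $\varepsilon$ and the batch stages in time $1+o(1)$. Hence $\Topt\le1+\varepsilon+o(1)$ as $C\to\infty$.

In the greedy schedule no small job leaves the first stage before time $h$. By Lemma~\ref{lem:tail} and the choice of $M$, Lemma~\ref{lem:walk} applies with $t_0=h$ and $z=\ell x-8\sqrt\ell$. Letting $C\to\infty$ and using~\eqref{eq:F2}, we get
\[
\PoA(k,m)\ge\frac{h+\ell x-8\sqrt\ell}{1+\varepsilon}\ge\frac{(1-\varepsilon)F-5-8\sqrt k}{1+\varepsilon}.
\]
Since $\sqrt k\le(\ln m)^{3/4}=o(F)$ and $q$ is arbitrary, the claim follows.
\end{proof}

We now prove the matching upper bounds. The first follows the induction of Chen and Huang, with the speed of one machine in place of the capacity of a stage.

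\begin{theorem}\label{thm:upper-m}
For all $k\ge1$ and $m\ge2$, we have $\PoA(k,m)\le m+1$.
\end{theorem}

\begin{proof}
Put $D_i=\sum_{u\le i}p_{\max}/s_u$. Number the jobs in the order in which they choose in stage $i$. We show by induction on $i$ that
\[
r_j\le D_{i-1}+\frac1{s^*}\sum_{l<j}p_l\quad\text{and}\quad c_j\le D_i+\frac1{s^*}\sum_{l<j}p_l\qquad\text{for all }j.
\]
The release bound holds in the first stage. Assume it in stage $i$. Let $f\le j$ be the last job on the machine of $j$, up to and including $j$, that starts at its release time. The machine is busy from $r_f$ to $c_j$, so $c_j\le r_f+\frac1{s_i}\sum_{l=f}^jp_l$. This gives the completion bound.

The next stage renumbers the jobs by completion time, and we use the reordering argument of~\cite[Lemma 2]{CH}. Given $j$, let $f$ be the smallest old number among $j$ and the jobs after it in the new order. Then $c_j\le c_f$, and every job with old number below $f$ precedes $j$ in the new order. So the completion bound for $f$ gives the release bound for $j$ in stage $i+1$.

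In the last stage we obtain $\Tequ\le\sum_ip_{\max}/s_i+W/s^*$, which is at most $(m+1)\Topt$ by~\eqref{eq:opt}.
\end{proof}

\begin{theorem}\label{thm:upper-sharp}
For all $k\ge1$, $m\ge2$ and $0<\theta<\ln2$,
\begin{equation}\label{eq:upper}
\PoA(k,m)\le\frac1\theta\left(\ln m+(k-1)\ln\frac1{1-\theta}+\ln\frac2{2-e^\theta}\right).
\end{equation}
Consequently $\PoA(k,m)\le2k+2\ln m+3$. Also $\PoA(k,m)\le(1+o(1))F(k,m)$ as $m\to\infty$, uniformly in $k$.
\end{theorem}

\begin{proof}
The bound increases with $k$, so we may assume that there are exactly $k$ stages. Let $\Topt=1$. The function $\psi=-\ln(1-g)$ is increasing and convex on $[0,1]$, so $\psi(\tau)\le\psi(0)+\tau(\psi(1)-\psi(0))$. Since the $\tau_u$ sum to at most $1$,
\[
\sum_{u\le i}\psi(\tau_u)\le(i-1)\psi(0)+\psi(1).
\]
Applying Lemma~\ref{lem:potential} to the first $i$ stages gives
\begin{equation}\label{eq:phi}
\Phi_i\le\frac{We^\theta}{(2-e^\theta)(1-\theta)^{i-1}}.
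\end{equation}

At every time before $\Tequ$, some machine of some stage is busy. Therefore
\[
s^*\bigl(e^{\theta\Tequ}-1\bigr)\le\sum_{i,j}s_i\int_{S^i_j}^{c^i_j}\theta e^{\theta t}\,dt\le\theta\sum_{i=1}^k\Phi_i\le\frac{We^\theta}{(2-e^\theta)(1-\theta)^{k-1}},
\]
where the last step sums the geometric series in~\eqref{eq:phi}. By~\eqref{eq:opt} we have $W\le ms^*$, so
\[
e^{\theta\Tequ}\le1+\frac{me^\theta}{(2-e^\theta)(1-\theta)^{k-1}}\le\frac{2m}{(2-e^\theta)(1-\theta)^{k-1}}.
\]
This is~\eqref{eq:upper}. The choice $\theta=\frac12$ gives the bound $2k+2\ln m+3$.

For the last claim, let $m\ge3$, $\eta=1/\ln m$ and $\theta=(1-\eta)\theta^*$. Then $2-e^\theta\ge2(1-2^{-\eta})\ge\eta$ and $1/(1-\theta)\le x(k,m)$. By~\eqref{eq:F2},
\[
\PoA(k,m)\le\frac{\ln m+k\ln x(k,m)+\ln(2\ln m)}{(1-\eta)\theta^*}\le\frac{1+\eta\ln(2\ln m)}{1-\eta}\,F(k,m).\qedhere
\]
\end{proof}

The lower and upper bounds combine into our main result, which Table~\ref{tab:ours} summarizes.

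\begin{theorem}\label{thm:main}
On restricted machines whose eligible sets may depend on the stage, the following hold.
\begin{enumerate}
\item[(a)] $\PoA(k,m)=\Theta(\min\{m,k+\log m\})$ for all $k\ge1$ and $m\ge2$, with absolute constants.
\item[(b)] As $m\to\infty$, we have $\PoA(k,m)=(1+o(1))F(k,m)$ if $k=o(m)$, and $\PoA(k,m)=(1+o(1))m$ if $k/m\to\infty$.
\item[(c)] $\sup_k\PoA(k,m)=m+1$ for every $m\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper-m} and~\ref{thm:upper-sharp}. The lower bound in (a) follows from~\eqref{eq:log} and Theorem~\ref{thm:lower-blocks}, and those in (b) from Theorems~\ref{thm:lower-sharp} and~\ref{thm:lower-blocks}. The lower bound in (c) is Theorem~\ref{thm:order}(b) in the appendix.
\end{proof}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Number of stages & Price of anarchy as $m\to\infty$\\ \hline\hline
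$k\le(\ln m)/I(x^*)\approx0.928\ln m$ & $(1+o(1))(\log_2m+k\log_2x^*)$\\ \hline
$k>(\ln m)/I(x^*)$ and $k=o(m)$ & $(1+o(1))kx$, where $x>1$ and $kI(x)=\ln m$\\ \hline
$k=\Theta(m)$ & $\Theta(m)$\\ \hline
$k/m\to\infty$ & $(1+o(1))m$\\ \hline
\end{tabular}
\caption{Our results for restricted machines.}
\label{tab:ours}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

On identical machines, the loss from greedy choices is bounded independently of the length of the pipeline. We have shown that this property does not extend to restricted machines. When $\log m\ll k\ll m$, each stage can cost almost a whole optimal makespan. In a long enough pipeline, greedy choices reach the ratio $m+1$ in the limit. The proof of Theorem~\ref{thm:upper-m} shows that no way of choosing machines does worse under first-come-first-served queues.

Two questions remain. We do not know the leading constant when $k$ is proportional to $m$. Also, our lower bounds change the eligible sets from stage to stage. If all stages have the same machine set and each job keeps the same eligible set throughout, our upper bounds still apply, but we do not know whether the price of anarchy is $O(\log m)$.

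\appendix
\section{Greedy Choice and the Initial Order}\label{app:order}

The instances of Section~\ref{sec:main} are built for one initial order. A planner who knows the whole instance might hope to avoid the loss by choosing another order. We show that some very fast stages can erase that choice.

\begin{lemma}\label{lem:sort}
Let $m\ge2$ and $n\ge2$, and let the sizes satisfy $1\le p_1<\dots<p_n$ and $p_{n-1}<2$. There is a sequence of $\lceil\frac{n-2}{m-1}\rceil+2$ stages, each with at most $m$ machines and one eligible machine per job, with the following property. For every initial order, job $j$ leaves these stages at time
\[
t_0+\frac{p_1+\dots+p_j}{2W}\le1,
\]
where $t_0\ge0$ may depend on the order but not on $j$. No two jobs complete any of these stages at the same time.
\end{lemma}

\begin{proof}
Let $\gamma=\min\{p_2-p_1,\dots,p_n-p_{n-1},\,2-p_{n-1}\}\in(0,1]$. The last stage has speed $2W$, and each stage is $2W/\gamma$ times as fast as the next. By induction, in a stage of speed $v$ all jobs are released before $\gamma/v$ and complete before $(\gamma+W)/v\le2W/v$.

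If job $j$ is first on its machine, it therefore completes in $[p_j/v,(p_j+\gamma)/v)$. These intervals are disjoint and ordered by $j$, and for $j<n$ they lie before $2/v$. A job that is not first on its machine completes at time $2/v$ or later.

In the first stage, job $1$ uses machine $2$ and all other jobs use machine $1$. Then job $1$ completes first.

Next, divide $2,\dots,n-1$ into $\lceil\frac{n-2}{m-1}\rceil$ runs of at most $m-1$ consecutive numbers. Give each run one stage, starting with the highest run. In that stage the jobs of the run have private machines, and all other jobs use machine $1$. The order of completion is job $1$, then the run in increasing order, then the other jobs in their previous order. After these stages the order is $1,2,\dots,n$.

The last stage has one machine. Job $1$ reaches it at some time $t_0$, and all other jobs arrive before job $1$ completes. So the machine works without a break, which gives the stated times.
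\end{proof}

\begin{theorem}\label{thm:order}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] For every $k\ge2$ there is an instance with at most $k$ stages and at most $m$ machines per stage on which $\Tequ/\Topt=\Omega(\min\{m,k+\log m\})$ for every initial order and every tie-breaking.
\item[(b)] For every $\varepsilon>0$ there is an instance with at most $m$ machines per stage, and one eligible machine per job and stage, on which $\Tequ/\Topt\ge m+1-\varepsilon$ for every initial order and every tie-breaking.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the following construction. Let $C\ge4$ and $n=mC$. Put $p_j=1+\frac{j-1}{nC}$ for $j<n$, and let $p_n>p_{n-1}$ be specified later. Begin with the stages of Lemma~\ref{lem:sort}. Then add $\kappa$ block stages, one at a time, defining the blocks from the greedy schedule with $t_0=0$.

We choose the speed $v\in[\frac C{C+1},1]$ of each block stage so that its completion times are distinct. To see that this is possible, note that the release times are distinct by induction, so the blocks and the order on each machine do not depend on $v$. Every completion time has the form $r_f+P/v$, where $f$ is a job on the same machine and $P$ is one of finitely many sums of sizes. Jobs on different machines have different values of $r_f$, so only finitely many speeds produce a tie.

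No job has a choice of machine, and no ties occur after the initial order is fixed. For every initial order, the greedy schedule in the block stages is thus the same, apart from a shift by $t_0\ge0$. All execution times in these stages are at least $1$, so Lemma~\ref{lem:blocks} applies.

\medskip\noindent\textbf{Part (a).} Every ratio is at least $1$, and $\min\{m,k+\log m\}\le\min\{k,m\}+\log m$. So it suffices to give one instance with ratio $\Omega(\min\{k,m\})$ for $k\ge14$, and one with ratio $\Omega(\log m)$ for large $m$.

For the first, take $\kappa=C=\lfloor(k-2)/3\rfloor$ and $p_n=1+\frac{n-1}{nC}$. There are at most $(2C+2)+C\le k$ stages. In the block stages, execution times are at most $2$, every machine has $C$ jobs, and every job visits $C$ machines. The $O(c+d)$ theorem of~\cite{LMR}, used with steps of length $2$, gives $\Topt=O(C)$. In Lemma~\ref{lem:blocks}, either $y\ge\frac14$, or $1-\frac1C-y\ge\frac12$ and so $my\ge C/8$. Hence $\Tequ\ge C\min\{m/4,C/8\}$, as required.

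For the second, take $b=C=\lfloor\sqrt m\rfloor$ and $b^2$ jobs with distinct sizes in $[1,2)$. The first stage has speed $2$ and a private machine for each job. The jobs leave it in order of size, whatever the initial order is. The second stage is a single batch with speed $C$. Then $\Topt\le3$, while Lemma~\ref{lem:batch} gives $\Tequ\ge H_b-2$.

\medskip\noindent\textbf{Part (b).} Fix $\kappa$, let $C$ be a perfect square, and take $p_n=\sqrt C$. After the block stages, add $K=mC^{3/2}$ final stages, each with one machine of speed $mC$. Job $n$ needs time $Kp_n/(mC)=C$ to pass the final stages.

We claim that in the greedy schedule job $n$ leaves every block stage last. By induction it is released last, so it is the last job of block $m$. Let $r_{\beta,q}$ be the release time of the $q$th job of block $\beta$, and let $P_{\beta,q}$ be the total size of jobs $q,\dots,C$ of that block. The block finishes at time $\max_q(r_{\beta,q}+P_{\beta,q}/v)$. For $\beta<m$ we have $r_{\beta,q}<r_{m,q}$ and
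\[
P_{\beta,q}\le C-q+2\le C-q+\sqrt C\le P_{m,q}.
\]
This proves the claim. By Lemma~\ref{lem:blocks},
\[
\Tequ\ge mC\Bigl(1-\frac1C-\sqrt{2m/\kappa}\Bigr)+C.
\]

We now describe a better schedule, with $m$ and $\kappa$ fixed and $C\to\infty$. All jobs pass the sorting stages by time $1$. Job $n$ then passes the block stages alone, in time $O(\sqrt C)$, and spends time $C$ in the final stages. Once it has left the block stages, the other jobs enter them. Their execution times there are at most $(1+\frac1C)^2$, so by Lemma~\ref{lem:rounds} they need time $C+O(\sqrt C)$. When they have all left the block stages and job $n$ has finished, they pass the final stages one behind another, in time at most $2(n+K)/(mC)=O(\sqrt C)$. Hence $\Topt\le C+O(\sqrt C)$.

The ratio is therefore at least $m+1-m\sqrt{2m/\kappa}-o(1)$. Choosing first $\kappa$ and then $C$ large enough completes the proof.
\end{proof}

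\end{document}
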